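# INFERENCE FOR Geo/G/1 QUEUES FROM THE OUTPUT LINK ALONE: A HARMONIC MEASURE LAW FOR THE OPTIMAL RATES

Claude

*Autonomous unpublished manuscript*

A stable discrete-time Geo/G/1 queue is observed for $n$ cycles through its output link, which shows only whether each slot is busy or idle. For batch sizes with an exponential moment, we find the local minimax rate for the waiting time distribution, up to a factor $n^{o(1)}$. Its exponent is given by a harmonic measure in the plane. A Dirichlet process prior, conditioned on a bound for that moment, attains it. The rate is $n^{-1/2}$ below an explicit threshold and polynomially slower above it; every batch law is above it at loads of 0.43 or more. If the Cramér root lies inside the range of the assumed moment, we also find the exact power of $K$ that $n$ must exceed for the loss probability of a large known buffer $K$ to be estimated with vanishing relative error, although no lost cell is seen. If only a moment of order $p>1$ is bounded, and the load is bounded away from one, the minimax rate in total variation is $(\log n)^{-p}$.

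*AMS subject classifications.* Primary 62G05, 62G20; secondary 60K25, 62C20.

*Key words and phrases.* Queues, busy periods, inverse problems, harmonic measure, Dirichlet process, teletraffic.

**1. Introduction and preliminaries.** An ATM multiplexer receives batches of cells, stores them in a buffer and transmits one cell per time slot. Conti (1999) gave a nonparametric Bayesian analysis of this queue, aimed at the waiting time distribution and the probability of overflow. His data are the arrival epochs and the batch sizes. In his Section 7 he points out an obstacle to collecting them: lost cells leave no trace in the measurements. He therefore recorded a single source, which forms no queue, and built multiplexed traffic by superposing pieces of that record.

We ask what can be learned from a multiplexer in service. An analyser on its output link sees whether each slot carries a cell. It does not see the batches, the queue or the losses. The hypotheses are:

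1. The numbers $\xi_t$ of cells arriving in successive slots are i.i.d., with law $a=(a_k)_{k\ge0}$ and probability generating function (p.g.f.) $A$. In Conti's notation $A=1-\lambda+\lambda B$, where $\lambda$ is the probability of a batch and $B$ is the p.g.f. of its size.
2. The law $a$ is *stable*: $\rho=A'(1)<1$.
3. The buffer content obeys $Y_{t+1}=\min\{(Y_t+\xi_t-1)^+,K\}$. Slot $t$ is idle if $Y_t+\xi_t=0$. We take $K=\infty$ unless a finite buffer is mentioned.
4. The data are $n$ consecutive gaps $T_1,\dots,T_n$ between idle slots, called *cycles*.

For $K=\infty$, the equilibrium waiting time law $w$ has p.g.f.

$$W(z)=\frac{(1-\rho)(1-z)}{A(z)-z}=\frac{1-\rho}{1-\bar A(z)},\qquad \bar A(z)=\frac{1-A(z)}{1-z}.\tag{1.1}$$

Put $G(j)=\sum_{i>j}w_i$. The *Cramér root* $z^*$ is the solution of $A(z)=z$ in $(1,\infty)$, when there is one. It governs the decay of $G$.

Inference from the inputs was studied by Gaver and Jacobs (1988), Pitts (1994) and Conti (1999). Inference from sampled workloads was studied by Hansen and Pitts (2006), Ravner (2023) and Jacobovic and Kobzantsev (2026), among others; see the survey of Asanjarani, Nazarathy and Taylor (2021). Closest to our problem, Bingham and Pitts (1999) used the functional equation for the busy period to make nonparametric inference on the service time of an M/G/1 queue. A cycle also has the law of the total size of a branching process with offspring law $a$. In that form the problem arises in epidemiology, with parametric offspring laws [Farrington, Kanaan and Gay (2003)]. We know of no earlier minimax rates for these data in either setting.

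Suppose that $A(R)<\infty$ for some $R>1$. The cycles determine $A$ to within $n^{-1/2}$ on a certain compact set $E$ in the complex plane. Let $\omega(z)$ be the probability that Brownian motion from $z$ reaches $E$ before leaving the disc of radius $R$. Our results are as follows.

1. The local minimax rate for $A(z)$, $|z|<R$, $z\ne1$, is $n^{-\omega(z)/2+o(1)}$. For the waiting time law it is the slowest of these rates on the unit circle (Theorems 1 and 2).
2. An explicit inequality decides whether that rate is parametric (Theorem 3).
3. Without exponential moments the rate is logarithmic. We find its exact order under bounds on the load and on a polynomial moment (Theorem 4).
4. If $z^*<R$, then $K^{2/\omega(z^*)+o(1)}$ cycles are necessary and sufficient to learn the loss probability of a large known buffer in relative terms (Theorem 5).

Several ideas are borrowed. Reduction to a Hellinger modulus is due to Donoho and Liu (1991), and its Bayesian use follows Knapik and Salomond (2018). Harmonic measure is the classical gauge of analytic continuation [Trefethen (2020)]. Complex analysis gives sharp rates in the linear problem of population recovery [Polyanskiy, Suresh and Wu (2017)]. Our problem is nonlinear, and $E$ depends on the unknown law. We do not treat continuous time or dependent arrivals, and we prove contraction of the posterior, not its asymptotic normality.

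Throughout, $D_r=\{z:|z|<r\}$ and $h^2(c,\tilde c)=\sum_m(\sqrt{c_m}-\sqrt{\tilde c_m})^2$. The letter $M$ denotes constants that may change from line to line but do not depend on $n$. Except in Theorem 4, we fix $R>1$ and a law $a^0$ with p.g.f. $A_0$ such that

$$0<\rho_0<1,\qquad A_0(R)<\infty .$$

Its Cramér root, if any, is $z_0$. Results are uniform over the neighborhoods

$$\mathcal N_n=\Big\{a:\ \sum_k|a_k-a^0_k|R^k\le 1/\log n\Big\}.$$

None of our procedures uses $a^0$.

**2. Prior assignments.** As in Conti (1999), give $\lambda$ a beta prior, and give the batch law $b$ an independent Dirichlet process prior with parameter $\beta(\cdot)$ on the positive integers. Assume that, for some $q\ge1$,

$$\sum_k\beta(k)R^k<\infty,\qquad \beta(k)\ge M^{-1}\exp(-k^q)\quad(k\ge1).$$

Conti's choice $\beta(k)=7^k/k!$ qualifies for every $R$. Fix $L>A_0(R)$, and let $\Pi$ be this prior conditioned on $\{\rho<1,\ A(R)\le L\}$. The posterior $\Pi_n$ is formed with the likelihood of the cycles. Posterior draws are marked with a tilde.

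**3. Exact results for the output process.** The cycles are i.i.d., and $T$ is the first $m$ with $\xi_1+\dots+\xi_m=m-1$. Let $c$ be its law and $C$ its p.g.f. It is classical [Dwass (1969)] that $ET=1/(1-\rho)$ and

$$c_m=\frac1mP(\xi_1+\dots+\xi_m=m-1),\qquad C(s)=sA(C(s)).\tag{3.1}$$

Define

$$\sigma=\max_{1\le x\le R}\frac{x}{A_0(x)},$$

and let $\tau$ be the maximizer. The logarithm of $x/A_0(x)$ is strictly concave in $\log x$, with slope $1-\rho_0$ at $x=1$. Hence $\tau$ is unique, $\tau>1$ and $\sigma>1$.

LEMMA 1. (i) *$C_0$ is analytic and one-to-one on $D_\sigma$, with values in $D_\tau$ and inverse $S_0(z)=z/A_0(z)$.*

(ii) *Let $a,\tilde a$ be stable. Suppose that $rA(x)\le x$, $r\tilde A(x)\le x$ and $r\tilde A'(x)\le1-\vartheta$, with $\vartheta>0$. For $|s|\le r$, both $|C(s)|$ and $|\tilde C(s)|$ are at most $x$, and*

$$\vartheta\,|C(s)-\tilde C(s)|\le|s|\,|(A-\tilde A)(C(s))|\le2\,|C(s)-\tilde C(s)|.\tag{3.2}$$

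*The hypotheses always hold with $r=x=1$ and $\vartheta=1-\tilde\rho$. For each $r<\sigma$, they hold with fixed $x<\tau$ and $\vartheta>0$ once $A$ and $\tilde A$ are close enough to $A_0$, locally uniformly in $D_R$.*

Now put

$$E=C_0\big(\{|s|\le\sqrt\sigma\}\big).$$

Equivalently, $E$ is the component of $\{z\in D_R:|z|\le\sqrt\sigma\,|A_0(z)|\}$ that contains the origin. It is a closed Jordan domain in $D_\tau$ with analytic boundary. It is symmetric about the real axis, and its interior contains $[0,1]$.

Let $\omega$ be the continuous function on $\overline D_R$ that equals 1 on $E$, vanishes on $|z|=R$ and is harmonic in between. Thus $0<\omega<1$ on $D_R\setminus E$. Set

$$\gamma=\min_{|z|=1}\omega(z).$$

REMARK 1. The variable $s^T$ has finite variance when $C(|s|^2)<\infty$. This explains the square root in the definition of $E$. The same square root limits the range of Conti's Gaussian approximation for the p.g.f. of the service time.

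**4. Posterior contraction and optimal rates.** We call $n^{-\alpha}$ the *optimal rate* for a quantity $\theta(a)$, in a given distance, if the following holds for every $\eta>0$. Some estimator satisfies

$$\sup_{a\in\mathcal N_n}P_a\big(\operatorname{dist}(\hat\theta,\theta(a))>n^{-\alpha+\eta}\big)\to0,\tag{4.1}$$

and every estimator satisfies

$$\liminf_n\sup_{a\in\mathcal N_n}P_a\big(\operatorname{dist}(\hat\theta,\theta(a))>n^{-\alpha-\eta}\big)\ge1/2.\tag{4.2}$$

The first two lemmas identify the modulus of continuity of the map from $c$ to $A$. The third controls the posterior.

LEMMA 2. *Let $\varepsilon_n\to0$, let $a_n\in\mathcal N_n$, and let $\tilde a_n$ be stable. Suppose that $h(c_n,\tilde c_n)\le\varepsilon_n$, and that $\log\tilde A_n(x)=o(\log(1/\varepsilon_n))$ for each $x\in[1,R)$. Then, uniformly on compact subsets of $D_R$,*

$$|A_n(z)-\tilde A_n(z)|\le\varepsilon_n^{\,\omega(z)-o(1)}.$$

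LEMMA 3. *Let $z\in D_R\setminus\{1\}$ and $\eta>0$. For large $n$ there are $a_n,\tilde a_n\in\mathcal N_n$, with equal means, such that $nh^2(c_n,\tilde c_n)\to0$ and*

$$|A_n-\tilde A_n|\ge n^{-\omega(z)/2-\eta}$$

*on a fixed neighborhood of $z$.*

LEMMA 4. *Let the buffer size $K\le\infty$ be known, and let $c^K$ be the corresponding cycle law. Uniformly in $K$ and in $a\in\mathcal N_n$,*

$$E_a\,\Pi_n\big(h(c^K,\tilde c^K)>n^{-1/2}(\log n)^{q+2}\big)\to0.$$

THEOREM 1. *The optimal rates are:*

(i) *$n^{-\omega(z)/2}$ for $A(z)$, where $z\in D_R\setminus\{1\}$;*

(ii) *$n^{-\gamma/2}$ for the waiting time law, both in total variation and in the Kolmogorov distance;*

(iii) *$n^{-\omega(z_0)/2}$ for $z^*$, provided that $z_0$ exists and $z_0<R$. In this case $0<\omega(z_0)<1$.*

THEOREM 2. *The posterior attains each rate $n^{-\alpha}$ of Theorem 1: for every $\eta>0$,*

$$\sup_{a\in\mathcal N_n}E_a\,\Pi_n\big(\operatorname{dist}(\theta(\tilde a),\theta(a))>n^{-\alpha+\eta}\big)\to0.$$

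*There is also one estimator of $a$, depending on neither $R$ nor $L$, whose plug-in values satisfy (4.1) in all three cases, for every admissible $a^0$ and $R$.*

REMARK 2. Since 0 and 1 are interior to $E$, the load, each fixed $w_j$ and each moment of the waiting time are estimated at rate $n^{-1/2+o(1)}$. The slower rate in (ii) concerns the distribution as a whole. It also reflects the exponential tails that the model allows. If $A_0$ is entire, then $\omega\to1$ as $R\to\infty$, and the estimator of Theorem 2 has error $n^{-1/2+o(1)}$ at $a^0$ itself.

**5. Root-$n$ results and their failure.** With input data, the waiting time law can be estimated at rate $n^{-1/2}$ at every load. With output data there is a threshold. Define

$$\Theta=\sigma\min_{|z|\le1}|A_0(z)|^2 .$$

THEOREM 3. (i) *$\gamma=1$ if and only if $\Theta\ge1$.*

(ii) *If $\Theta>1$, there is an estimator with $\|\hat w-w\|_1=O_P(n^{-1/2})$, uniformly over $\mathcal N_n$. Under $a^0$, the sequence $\sqrt n(\hat w-w)$ converges weakly in $\ell^1$ to a centered Gaussian element.*

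(iii) *If $\rho_0e^{2\rho_0}>1$, and in particular if $\rho_0\ge0.43$, then $\Theta<1$ for every batch law and every $R$.*

For example, let $A_0(z)=1/(1+\rho_0-\rho_0z)$, with $(1+\rho_0)/(2\rho_0)\le R<1+1/\rho_0$. Then

$$\Theta=\frac{(1+\rho_0)^2}{4\rho_0(1+2\rho_0)^2},$$

and the critical load is about 0.187. For Poisson arrivals with $R\ge1/\rho_0$, we have $\Theta=e^{-1-3\rho_0}/\rho_0$, and the critical load is about 0.201. The load in Conti's data is 0.77.

Heavy tails cost much more. For $p>1$, $0<\rho_1<1$ and $L>0$, let

$$\mathcal M=\Big\{a:\ \rho\le\rho_1,\ \sum_kk^pa_k\le L\Big\}.$$

THEOREM 4. *There is a constant $M$, depending only on $p,\rho_1,L$, such that for large $n$,*

$$M^{-1}(\log n)^{-p}\le\inf_{\hat w}\sup_{a\in\mathcal M}E_a\|\hat w-w\|_1\le M(\log n)^{-p}.$$

**6. Application to the cell loss probability.** Let the buffer size $K=K_n$ be finite and known, and let $\ell(a)$ be the long-run fraction of cells lost. The data are now the cycles of the lossy queue, and $\Pi_n$ uses their exact likelihood.

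THEOREM 5. *Suppose that $z_0$ exists and $z_0<R$. Let $\eta>0$.*

(i) *If $K_n\to\infty$ and $K_n\le n^{\omega(z_0)/2-\eta}$, then for every $\varepsilon>0$,*

$$\sup_{a\in\mathcal N_n}E_a\,\Pi_n\big(|\ell(\tilde a)/\ell(a)-1|>\varepsilon\big)\to0.$$

(ii) *If $K_n\ge n^{\omega(z_0)/2+\eta}$, then for every estimator and every $t>0$,*

$$\liminf_n\sup_{a\in\mathcal N_n}P_a\big(|\log(\hat\ell/\ell(a))|>t\big)\ge1/2.$$

Part (i) covers slowly growing buffers, for which many cells are lost during the measurement. It also covers buffers so large that no loss occurs at all. Loss-free measurement of the input is therefore not required in this model.

REMARK 3. The loss probability decays geometrically in $K$, so an observer who could count lost cells would need exponentially many cycles. The output link needs only $K^{2/\omega(z_0)+o(1)}$. Since $E\supset[0,1]$, this exponent tends to 2 as $z_0\downarrow1$ with $R$ fixed, as happens in heavy traffic.

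## APPENDIX

We use the two-constants theorem [Ransford (1995), Section 4.3] in the following form. Let $f$ be analytic in a disc, with $|f|\le H$ there and $|f|\le\varepsilon$ on a closed Jordan subdomain. Then $|f|\le\varepsilon^{\omega'}H^{1-\omega'}$, where $\omega'$ is the harmonic measure of that subdomain.

We also need two consequences of (1.1). Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients. This norm is submultiplicative, and $\|\bar A\|_1=\rho$. Hence, with $f=\tilde A-A$,

$$\|\tilde w-w\|_1\le\frac{2}{1-\tilde\rho}\Big\|\frac f{1-z}\Big\|_1\le\frac2{1-\tilde\rho}\sum_kk|f_k|.\tag{A.1}$$

If $\tilde\rho=\rho$, then $|1-\bar A|\le2$ on the unit circle gives

$$|\tilde W(z)-W(z)|\ge\frac{1-\rho}8|f(z)|,\qquad|z|=1.\tag{A.2}$$

PROOF OF LEMMA 1. Iterate $y\mapsto rA(y)$, starting from 0. The $j$th iterate is the contribution to $C(r)$ of the branching trees with at most $j$ generations, so the iterates increase to $C(r)$. Hence $rA(x)\le x$ implies $C(r)\le x$, and (3.1) then holds for $|s|\le r$.

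If $A(C(s))=0$, then $C(s)=0$, which contradicts $A(0)\ge1-\rho>0$. So $s=C(s)/A(C(s))$, and $C$ is one-to-one. This proves (i).

For (ii), subtract the two functional equations:

$$s(A-\tilde A)(C(s))=C(s)-\tilde C(s)-s\{\tilde A(C(s))-\tilde A(\tilde C(s))\}.$$

The last term has modulus at most $r\tilde A'(x)|C(s)-\tilde C(s)|$, which gives (3.2).

Finally, given $r<\sigma$, choose $x\in(1,\tau)$ with $r<x/A_0(x)$. Then $rA_0'(x)<xA_0'(x)/A_0(x)<1$. Both strict inequalities persist near $A_0$. □

Take $r=1$ in (3.2) and apply the maximum principle. For any two stable laws we obtain

$$|A-\tilde A|\le2\|c-\tilde c\|_1\quad\text{on }C(\overline D_1)\supset[0,1]\cup\overline D_{(1-\rho)/4}.\tag{A.3}$$

The inclusion of the disc is Koebe's one-quarter theorem, since $C$ is one-to-one and $C'(0)=A(0)\ge1-\rho$.

PROOF OF LEMMA 2. Put $f_n=A_n-\tilde A_n$. By (A.3) and $\|c-\tilde c\|_1\le2h(c,\tilde c)$, we have $|f_n|\le4\varepsilon_n$ on a fixed disc about the origin. Also $|f_n|\le\varepsilon_n^{-o(1)}$ on each $\overline D_x$ with $x<R$. The two-constants theorem shows that $f_n\to0$ locally uniformly in $D_R$. Thus Lemma 1(ii) applies at every radius below $\sigma$.

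Fix $1<r'<r<\sqrt\sigma$. For $|s|\le r$, the Cauchy–Schwarz inequality gives

$$|C_n(s)-\tilde C_n(s)|\le h(c_n,\tilde c_n)\{2C_n(r^2)+2\tilde C_n(r^2)\}^{1/2}\le2\sqrt\tau\,\varepsilon_n.$$

By (3.2) and the maximum principle, $|f_n|\le M\varepsilon_n$ on $C_n(\overline D_r)$.

For large $n$ this set contains $E'=C_0(\overline D_{r'})$. Indeed, $z/A_n(z)$ maps $E'$ into $D_r$, and the identity $C_n(z/A_n(z))=z$ extends from a neighborhood of 0 to all of $E'$.

The two-constants theorem now gives $|f_n|\le\varepsilon_n^{\omega'-o(1)}$ on $D_x$, where $\omega'$ is the harmonic measure of $E'$ in $D_x$. As $r'\uparrow\sqrt\sigma$ and $x\uparrow R$, we have $\omega'\to\omega$ uniformly. To see this, continue $\omega$ harmonically from outside across the analytic curve $\partial E$ and apply the maximum principle. The lemma follows. □

PROOF OF LEMMA 3. Since $\eta$ is arbitrary, it suffices to prove the bound with $3\eta$ in place of $\eta$.

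*Step 1 (An extremal function).* We construct $F_n$, analytic near $\overline D_R$ and with real coefficients $F_{n,k}$, such that for some $R'>R$,

$$|F_{n,k}|\le n^\eta R'^{-k},\qquad|F_n|\le Mn^{-\omega/2}\ \text{ on }\overline D_R,\tag{A.4}$$

and $|F_n|\ge M^{-1}n^{-\omega(z)/2-\eta/2}$ near $z$. If $z\in E$, take $F_n\equiv n^{-1/2}$.

Otherwise, let $\Phi$ map the ring $D_R\setminus E$ conformally onto an annulus $\{e^{-\kappa}<|u|<1\}$, with $|\Phi|=e^{-\kappa\omega}$. By reflection, $\Phi$ extends analytically across both boundary curves. Normalize it by $\Phi(R)=1$. Uniqueness then gives $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$.

Choose $R'>R$ so that $|\Phi|\le e^{2\kappa\eta}$ on $|\zeta|=R'$. Put $N=\lfloor(\log n)/(2\kappa)\rfloor$ and

$$F_n(y)=\frac1{2\pi i}\oint_{|\zeta|=R'}\frac{\Phi(\zeta)^N}{\zeta-y}\,d\zeta.$$

The coefficients of $F_n$ are real and satisfy the first bound in (A.4).

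Let $\Gamma$ be a level curve of $|\Phi|$ just inside $E$, so that $|\Phi|<e^{-\kappa}$ on $\Gamma$. On the closed ring, Cauchy's formula gives

$$F_n(y)=\Phi(y)^N+\frac1{2\pi i}\oint_\Gamma\frac{\Phi(\zeta)^N}{\zeta-y}\,d\zeta=\Phi(y)^N+o(e^{-\kappa N}),$$

uniformly in $y$. So $|F_n|$ is of exact order $n^{-\omega/2}$ on the ring. The maximum principle gives the upper bound on $E$.

*Step 2 (The two laws).* Let $a^*$ be the law with $a^*_k$ proportional to $(k+1)^{-2}R^{-k}$, and let $\delta_n=(\log n)^{-2}$. Set

$$A_n=(1-\delta_n)A_0+\delta_nA^*,\qquad \tilde A_n=A_n+f_n,\qquad f_n(y)=n^{-2\eta}(1-y)^2F_n(y).$$

By (A.4), $|f_{n,k}|\le\delta_na_k^*$ for all $k$ when $n$ is large. Also $f_n(1)=f_n'(1)=0$. Thus both are p.g.f.'s of laws in $\mathcal N_n$, and their means agree. Since $z\ne1$, Step 1 gives the required separation near $z$.

*Step 3 (A lower bound on the cycle law).* We claim that, for each $r>\sqrt\sigma$ and all large $n$,

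$$c_{n,m}\ge M^{-1}\delta_nr^{-2m}\quad\text{for all }m\ge1.\tag{A.5}$$

Write $U_l=\xi_1+\dots+\xi_l$. In (3.1), keep only the case in which the first $m-1$ variables come from $a^0$ and the last from $a^*$. This gives

$$c_{n,m}\ge M^{-1}m^{-3}\delta_n(1-\delta_n)^{m-1}J_{m-1},\qquad J_l=E_{a^0}\big[R^{U_l-l};\,U_l\le l\big]>0.$$

For $1<x<\tau$, let $E^x$ refer to the tilted law $a_k^0x^k/A_0(x)$, whose mean is $\mu_x<1$. Then

$$J_l=(A_0(x)/x)^l\,E^x\big[(x/R)^{l-U_l};\,U_l\le l\big].$$

By the law of large numbers,

$$\liminf_l\,l^{-1}\log J_l\ge\log(A_0(x)/x)+(1-\mu_x)\log(x/R).$$

Let $x\uparrow\tau$. Either $\tau=R$ or $\mu_x\to1$, so the right side tends to $-\log\sigma$. Since $r^2>\sigma$ and $\delta_n\to0$, (A.5) follows.

*Step 4 (Indistinguishability).* Choose $r\in(\sqrt\sigma,\sigma)$ so close to $\sqrt\sigma$ that $\omega>1-\eta$ on $C_0(\overline D_r)$. By (3.2), $C_n\to C_0$ uniformly on $\overline D_r$. Hence (A.4) gives $|f_n|\le Mn^{-1/2-\eta}$ on $C_n(\overline D_r)$.

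By the left inequality in (3.2), $|C_n-\tilde C_n|\le Mn^{-1/2-\eta}$ on $|s|=r$. Parseval's identity and (A.5) now yield

$$h^2(c_n,\tilde c_n)\le\sum_m\frac{(c_{n,m}-\tilde c_{n,m})^2}{c_{n,m}}\le\frac M{\delta_n}\sum_m(c_{n,m}-\tilde c_{n,m})^2r^{2m}\le\frac{Mn^{-1-2\eta}}{\delta_n}.$$

This is $o(1/n)$. □

PROOF OF LEMMA 4. We use a prior mass argument of the type in Ghosal, Ghosh and van der Vaart (2000), and drop the superscript $K$. A finite buffer only shortens a cycle. So Lemma 1 gives, for fixed $r\in(1,\sigma)$ and large $n$,

$$P_a(T>m)\le\tau r^{-m},\qquad a\in\mathcal N_n.\tag{A.6}$$

*Step 1 (Prior mass).* Represent $\tilde b_k$ as $g_k/\sum_jg_j$, with independent gamma variables $g_k$ of shapes $\beta(k)$. Write $\beta=\sum_k\beta(k)$, $m=\lceil4\log n/\log R\rceil$ and $\zeta=n^{-8}$. Consider the event

$$|\tilde\lambda-\lambda|\le n^{-3},\qquad b_k\le g_k\le b_k+\zeta\ \ (k\le m),\qquad\sum_{k>m}g_k\le n^{-3},\qquad\sum_{k>m}g_kR^k\le u_n,$$

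where $u_n=4\sum_{k>m}\beta(k)R^k\to0$.

The first condition has probability at least $M^{-1}n^{-3}$. The condition on $g_k$ has probability at least $M^{-1}\beta(k)\zeta^{\beta+1}$. By Markov's inequality, the last two hold together with probability at least $1/2$ for large $n$.

On this event, $\|\tilde a-a\|_1\le Mn^{-3}$, $\tilde A(R)\le A(R)+o(1)$ and $\tilde\rho\le\rho+o(1)$. So the event lies in the set on which the prior was conditioned. Therefore $\mathcal B=\{\|\tilde a-a\|_1\le n^{-2}\}$ satisfies

$$\Pi(\mathcal B)\ge\exp\{-M(\log n)^{q+1}\}.$$

*Step 2 (The denominator).* Coupling the arrivals slot by slot gives $\|\tilde c-c\|_1\le E_aT\,\|\tilde a-a\|_1$. The likelihood ratio $\Lambda=\prod_i\tilde c_{T_i}/c_{T_i}$ therefore satisfies $E_a|\Lambda-1|\le M/n$ on $\mathcal B$. Hence $\int\Lambda\,d\Pi\ge\Pi(\mathcal B)/2$ with probability tending to one.

*Step 3 (The numerator).* Let $\hat c$ be the empirical law of the cycles, and let KL denote Kullback–Leibler divergence. By (A.6), all cycles are at most $m'=\lceil2\log n/\log r\rceil$ with probability tending to one. On that event,

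$$h^2(\hat c,c)\le\mathrm{KL}(\hat c,c)\le\sum_{j\le m'}\frac{(\hat c_j-c_j)^2}{c_j}+\sum_{j>m'}c_j=O_P\Big(\frac{\log n}n\Big).\tag{A.7}$$

Moreover,

$$\Lambda=\exp\{n\mathrm{KL}(\hat c,c)-n\mathrm{KL}(\hat c,\tilde c)\}\le\exp\{O_P(\log n)-nh^2(\hat c,\tilde c)\}.$$

So the posterior mass of $\{nh^2(\hat c,\tilde c)>(\log n)^{q+2}\}$ tends to zero in probability. The triangle inequality and (A.7) finish the proof. □

PROOF OF THEOREMS 1 AND 2. *Upper bounds.* Lemma 2 holds for arbitrary sequences, so it is uniform over the laws that meet its hypotheses. Together with Lemma 4, it shows that the posterior concentrates where

$$|\tilde A(z)-A(z)|\le n^{-\omega(z)/2+o(1)},\tag{A.8}$$

locally uniformly in $D_R$. This gives case (i).

For (ii), Cauchy's estimates give $\sum_k k|f_k|\le M_x\max_{|z|=x}|f(z)|$ for each $x>1$. Use (A.1), note that $\tilde\rho\to\rho_0$, and let $x\downarrow1$.

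For (iii), we have $A_0'(z_0)>1$. Laws whose p.g.f.'s converge locally uniformly to $A_0$ therefore have Cramér roots converging to $z_0$. By the mean value theorem,

$$M^{-1}|(\tilde A-A)(z^*)|\le|\tilde z^*-z^*|\le M|(\tilde A-A)(z^*)|.\tag{A.9}$$

Now apply (A.8). Since $x/A_0(x)$ equals one at both 1 and $z_0$, we have $\tau<z_0$. Thus $z_0\notin E$.

*The adaptive estimator.* Among the stable laws whose cycle law is within Hellinger distance $n^{-1/2}\log n$ of $\hat c$, choose one that maximizes

$$\sup\{x\le n:\tilde A(x)\le\log n\}$$

to within $1/n$. If there is none, choose any stable law. By (A.7), the true law is a candidate with probability tending to one, and its score is at least $R$. The chosen law then has $\tilde A(R-2/n)\le\log n$. Lemma 2 gives (A.8) for it, and the three bounds follow as before.

*Lower bounds.* The samples generated by the two laws of Lemma 3 are at total variation distance $o(1)$. So (4.2) follows once the two target values are shown to be at least $n^{-\alpha-\eta}$ apart, for arbitrary $\eta$.

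For (i) this is Lemma 3. For (iii), combine Lemma 3 at $z_0$ with (A.9).

For (ii), apply Lemma 3 and (A.2) at a point $z\ne1$ of the unit circle with $\omega(z)=\gamma$. By (1.1), $W(x)$ is bounded over $\mathcal N_n$ for some $x>1$, so $G(j)\le Mx^{-j}$. Since $W(z)=1-(1-z)\sum_jG(j)z^j$,

$$|\tilde W(z)-W(z)|\le M(\log n)\sup_j|\tilde G(j)-G(j)|+n^{-1}.$$

This separates the laws in the Kolmogorov distance, and hence in total variation. □

PROOF OF THEOREM 3. (i) Since $E$ is a Jordan domain, $\gamma=1$ means $\overline D_1\subset E$. In that case $A_0$ has no zero in $\overline D_1$, and $|A_0|\ge\sigma^{-1/2}$ on the unit circle. The minimum principle gives $\Theta\ge1$.

Conversely, $\Theta\ge1$ gives $|S_0|\le\sqrt\sigma$ on $\overline D_1$. The identity $C_0(S_0(z))=z$ then extends to $\overline D_1$, which therefore lies in $E$.

(ii) Choose $x\in(1,R)$ and $r<r_1<\sqrt\sigma$ such that $|S_0|<r$ and $\bar A_0\ne1$ on $\overline D_x$. Let $\hat C(s)=n^{-1}\sum_is^{T_i}$ and $\Delta=\hat C-C$.

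As an element of the Hardy space $H^2(D_{r_1})$, the function $s\mapsto s^T$ has second moment $C(r_1^2)\le\tau$. So $\Delta=O_P(n^{-1/2})$ in that space, uniformly over $\mathcal N_n$. Under $a^0$, the Hilbert space central limit theorem applies to $\sqrt n\Delta$.

By Rouché's theorem, with probability tending to one, $\hat C(s)=z$ has exactly one root $\hat S(z)$ in $D_r$ for each $z\in\overline D_x$. The function $\hat S$ is the continuation of the inverse of $\hat C$ at the origin, so it can be computed from the data alone.

Put $S(z)=z/A(z)$ and $\hat A(z)=z/\hat S(z)$. Taylor's formula gives $\hat S-S=-S'\cdot(\Delta\circ S)+O_P(1/n)$. Hence, uniformly on $\overline D_x$,

$$\hat A(z)-A(z)=\frac{A(z)-zA'(z)}z\,\Delta(S(z))+O_P(1/n).$$

Since $\hat C(1)=1$, we have $\hat A(1)=1$. Define $\hat W$ from $\hat A$ by (1.1), and let $\hat w$ be its coefficient sequence. Near $A_0$, this map is continuously differentiable in the supremum norm on $\overline D_x$. Because $x>1$, that norm dominates a multiple of the $\ell^1$ norm of the coefficients. Both claims follow from the delta method.

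(iii) Write $\rho=\rho_0$, $\lambda=1-A_0(0)$ and $v=\lambda/\rho\in(0,1]$. Jensen's inequality and the weighted arithmetic–geometric mean inequality give

$$A_0(x)\ge1-\lambda+\lambda x^{1/v}\ge\Big(\frac{1-\lambda}{1-v}\Big)^{1-v}\rho^vx,$$

where the first factor is read as 1 when $v=1$. Therefore

$$\Theta\le\sigma(1-\lambda)^2\le\rho^{-v}(1-v)^{1-v}(1-\rho v)^{1+v}\le\rho^{-v}e^{-v\{1-v+\rho(1+v)\}}\le(\rho e^{2\rho})^{-v}.$$

The last step uses $(1-v)(1-\rho)\ge0$. □

PROOF OF THEOREM 4. *Upper bound.* For every integer $m\ge1$,

$$E_a\|\hat c-c\|_1\le\sqrt{m/n}+\frac2{(1-\rho_1)m}.$$

The left side is therefore $O(n^{-1/3})$. Choose $\tilde a\in\mathcal M$ minimizing $\|\tilde c-\hat c\|_1$ to within $1/n$, and estimate $w$ by $\tilde w$. Outside an event of probability $O(n^{-1/12})$, we have $\|\tilde c-c\|_1\le n^{-1/4}$.

Put $f=\tilde A-A$. By (A.3) and Cauchy's estimates,

$$\sup_{[0,1]}|f|\le2n^{-1/4},\qquad|f_k|\le2n^{-1/4}\Big(\frac4{1-\rho_1}\Big)^k,\qquad\sum_kk^p|f_k|\le2L.$$

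By (A.1), it suffices to bound $\|f/(1-z)\|_1$. This equals $\sum_kf_kg(k)$ for some 1-Lipschitz function $g$ on $[0,\infty)$ with $g(0)=0$. We use polynomial approximation, as in Kong and Valiant (2017), separately at each dyadic scale.

Let $d=\lceil\epsilon\log n\rceil$, with $\epsilon$ to be chosen, and let $H_j=2^jd$. Take the piecewise linear partition of unity $(\chi_j)_{j\ge0}$ with knots $H_j$. Thus $\chi_0$ is supported in $[0,2d]$, and $\chi_j$ in $[H_j/2,2H_j]$ for $j\ge1$.

The term $g\chi_0$ contributes at most $M^dn^{-1/4}$. The terms with $H_j>n^{1/8}$ together contribute at most $Mn^{-(p-1)/8}$.

For each remaining $j$, write $H=H_j$, $u=e^{-k/H}$ and $l=\lceil p\rceil$, and regard $k$ as a real variable. The function

$$\psi(u)=\frac{(g\chi_j)(k)}{u(1-u)^l}$$

is supported in $[e^{-2},e^{-1/2}]$. Its supremum and its Lipschitz constant are at most $MH$. By Jackson's theorem, some polynomial $Q$ of degree at most $d$ satisfies $|\psi-Q|\le MH/d$ on $[0,1]$.

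Since $|Q|\le MH$ on $[0,1]$, the absolute values of the coefficients of $u(1-u)^lQ(u)$ sum to at most $M^dH$. Each monomial $u^i$ contributes $\sum_kf_ke^{-ik/H}=f(e^{-i/H})$. Hence

$$\Big|\sum_kf_k(g\chi_j)(k)\Big|\le M^dHn^{-1/4}+M\sum_k|f_k|\frac Hd\Big(\frac kH\Big)^le^{-k/H}.$$

Because $l\ge p>1$,

$$\sum_{j\ge1}\frac{H_j}d\Big(\frac k{H_j}\Big)^le^{-k/H_j}\le M\frac kd\min\Big(1,\frac kd\Big)^{l-1}\le M\Big(\frac kd\Big)^p.$$

The total is at most $M^dn^{-1/8}+Mn^{-(p-1)/8}+Md^{-p}$. For small $\epsilon$ this is $O((\log n)^{-p})$.

*Lower bound.* Let $\lambda=\min(\rho_1,L)/2$, $d=\lceil M_1\log n\rceil$ and $t=L(2d)^{-p}/2$. Set

$$A(z)=(1-t)(1-\lambda+\lambda z)+t\Big\{\frac{z(1+z)}2\Big\}^d,\qquad\tilde A(z)=A(z)+t\Big\{\frac{z(1-z)}2\Big\}^d.$$

For large $n$, both are p.g.f.'s of laws in $\mathcal M$, and their means agree.

By (3.1), every $z\in C(\overline D_1)$ satisfies $|z|\le|A(z)|\le|1-\lambda+\lambda z|+2t$. This excludes a fixed neighborhood of $-1$. Hence $|z(1-z)/2|\le\theta<1$ on $C(\overline D_1)$, with $\theta$ independent of $n$ and $M_1$ once $n$ is large.

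Choose $M_1$ large. Then (3.2) gives $|C-\tilde C|\le n^{-4}$ on the unit circle, so $|c_m-\tilde c_m|\le n^{-4}$ for every $m$. Use this for $m\le n^2$, and Markov's inequality beyond. We get $\|c-\tilde c\|_1=O(n^{-2})$, so the two samples are asymptotically indistinguishable.

On the other hand, (A.2) at $z=-1$ gives $\|\tilde w-w\|_1\ge(1-\rho_1)t/8$. This is of order $(\log n)^{-p}$. □

PROOF OF THEOREM 5. *Step 1 (The loss probability).* The buffer content decreases by at most one per slot. The balance equations across the cuts between $j$ and $j+1$, for $j<K$, are therefore the same as for the infinite buffer. So the stationary law is $w_j/(1-G(K))$, $0\le j\le K$.

A slot is idle with probability $A(0)w_0/(1-G(K))=(1-\rho)/(1-G(K))$. Subtracting the throughput from $\rho$ gives the known formula [cf. Ishizaki and Takine (1999)]

$$\ell(a)=\frac{1-\rho}\rho\,\frac{G(K)}{1-G(K)}.$$

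The coefficients of $\bar A_0$ are nonnegative and nonincreasing. The first two are positive, because $z_0$ exists. Thus $z_0$ is a simple zero of $1-\bar A_0$, and it is the only zero in some $\overline D_x$ with $z_0<x<R$. By Rouché's theorem, the same holds for $z^*$ and $\bar A$ when $A$ is near $A_0$.

The residue theorem, applied to $\sum_jG(j)z^j=(1-W(z))/(1-z)$, gives

$$G(K)=\frac{1-\rho}{A'(z^*)-1}(z^*)^{-K-1}+O(x^{-K}),$$

uniformly near $A_0$. Consequently, if $A,\tilde A\to A_0$ locally uniformly in $D_R$ and $K\to\infty$, then

$$\log\{\ell(\tilde a)/\ell(a)\}=K\log(z^*/\tilde z^*)+o(1).\tag{A.10}$$

*Step 2 (The effect of losses on the data).* After a loss the buffer is full, so the cycle has length greater than $K+1$. Hence $c^K_m=c_m$ for $m\le K+1$.

Put $t=P_a(T>K+1)$, and define $\tilde t$ likewise. Both are the same for the finite and the infinite buffer. Since $|\sqrt t-\sqrt{\tilde t}|\le h(c^K,\tilde c^K)$, (A.6) gives

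$$h^2(c,\tilde c)\le h^2(c^K,\tilde c^K)+t+\tilde t\le3h^2(c^K,\tilde c^K)+3\tau r^{-K}.\tag{A.11}$$

*Step 3 (Conclusion).* For (i), Lemma 4 and (A.11) allow us to apply Lemma 2 to posterior draws, with

$$\varepsilon_n=M\{n^{-1/2}(\log n)^{q+2}+r^{-K_n/2}\}.$$

By (A.9), $K_n|\tilde z^*-z^*|\le K_n\varepsilon_n^{\omega(z_0)-o(1)}$. This tends to zero, and (A.10) proves the claim.

For (ii), take the two laws of Lemma 3 at $z_0$, with $\eta/2$ in place of $\eta$. By (A.9) and (A.10), $|\log\{\ell(\tilde a_n)/\ell(a_n)\}|\to\infty$. Under either law, (A.6) shows that the $n$ cycles of the finite and infinite queues coincide except with probability at most $n\tau r^{-K_n}\to0$. The two samples therefore remain asymptotically indistinguishable, which proves (ii). □
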